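# Estimation of polynomial and rational functions of probabilities with guaranteed accuracy and optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary observations are taken sequentially from $k$ populations with unknown parameters $p=(p_1,\dots,p_k)$. A function $f(p)$ is to be estimated without bias, with relative mean-square error at most $A$ for every $p$, and with sample sizes in prescribed proportions. It is shown that a rational function admits such an estimator if and only if it is bounded away from zero on compact subsets of $(0,1)^k$. Poles are allowed. A lower bound on the average sample size is then given. For every polynomial, one estimator attains this bound at all $p$, up to a factor that depends only on the degree and the proportions. For every rational function that can be estimated, the bound is attained up to a logarithmic factor. The Cramér–Rao bound can be smaller by an unbounded factor, although it is approached as $A\to0$. For the number needed to treat, $1/(p_1-p_2)$, with the sign unknown, the optimal sample size near the pole is found with its exact constant.

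## 1 Introduction

Let $p=(p_1,\dots,p_k)\in(0,1)^k$ collect the probabilities of a binary attribute in $k$ populations, and let $q_i=1-p_i$. Many quantities computed from such probabilities are polynomial or rational functions $f(p)$. Medical examples are the relative risk, the odds ratio and the *number needed to treat* (NNT), $1/(p_1-p_2)$ (Laupacis et al. 1988). In engineering, the failure probability of a system with independent components is a polynomial in the failure probabilities of the components (Barlow and Proschan 1975).

Mendo (2025) estimates the relative risk, the odds ratio and their logarithms under three requirements: *no bias*, *guaranteed accuracy* for every $p$, and *controlled proportions* of the sample sizes. That work builds on Mendo (2024), and Mendo (2026) improves its efficiency for rare events. Its conclusions extend the method to functions whose error has a particular form. They also observe that two natural ways of estimating $p_1p_2$ have costs of different orders. Two general questions arise. Which functions can be estimated under these requirements? How many samples does each one need?

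An *estimator* here observes independent Bernoulli samples one at a time. It uses past observations and auxiliary randomness to choose the next population and to decide when to stop, and then outputs $T$. It is *valid* on an open set $\Omega\subset(0,1)^k$ if, for every $p\in\Omega$, it stops almost surely and

$$
\mathrm E_p[T]=f(p),\qquad \mathrm{Var}_p[T]\le V(p)=Af(p)^2+B. \tag{1}
$$

Throughout, $0\le A\le1$, $B\ge0$ and $V>0$ on $\Omega$. The main case is $B=0$, which guarantees a relative mean-square error.

The desired proportions are given by positive integers $l_1,\dots,l_k$. If $N_i$ samples are taken from population $i$, the *cost* is

$$
\bar n(p)=\max_i \mathrm E_p[N_i]/l_i .
$$

The lower bounds below allow arbitrary adaptive *element sampling*. The proposed estimators use only *group sampling*, with $l_i$ samples of population $i$ in each group. Their proportions are therefore exact, and $\bar n$ is their average number of groups.

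The usual benchmark is the Cramér–Rao value $\sigma^2(p)/V(p)$, where $\sigma^2=\sum_i(\partial_if)^2p_iq_i/l_i$. It only accounts for parameters infinitesimally close to $p$, whereas (1) must hold everywhere. Let $K$ be the Kullback–Leibler divergence of one group and $H$ the corresponding Hellinger distance, both defined below. The benchmark used here is

$$
\nu(p)=\sup_{p'\in\Omega\setminus\{p\}}\max\left\{\frac{\min\{1,\chi\}}{H(p,p')^2},\ \frac{\log(1+\chi)}{K(p,p')}\right\},
\qquad \chi=\chi(p,p')=\frac{(f(p)-f(p'))^2}{V(p')} . \tag{2}
$$

The results are as follows.

- Every valid estimator has cost at least a constant times $\nu(p)$, at every $p$ (Theorem 1).
- Every polynomial has a valid estimator with cost at most $C(1+\nu(p))$. The constant does not depend on the coefficients, on $p$ or on the target accuracy (Theorem 2). Thus no competitor does essentially better, even at a single $p$.
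- The rational functions that admit a valid estimator with $B=0$ are characterized. For all of them, $1+\nu(p)$ is attained up to a logarithmic factor (Theorem 3).
- The NNT is one of these functions. Near its pole, an iterated logarithm must be paid in addition to $\nu$, and its constant is determined (Theorem 4).

The closest precedent for optimality at every parameter value is due to Dagum et al. (2000), who treat the mean of one bounded variable under a confidence requirement; see also Huber (2017) and Narayanan et al. (2024). No earlier result of this kind for general polynomials or rational functions is known to the author.

Several tools are borrowed. The two terms in (2) follow the Hellinger modulus of Donoho and Liu (1991) and the constrained-risk bounds of Brown and Low (1996). A pilot stage followed by fresh samples goes back to Stein (1945). The pilot rule resembles the likelihood-ratio rule of Garivier and Kaufmann (2016), and it bounds a loss by an e-variable as in Grünwald (2023). Bias is removed by randomized series, in the spirit of Booth (2007) and Rhee and Glynn (2015). The iterated logarithm was found for sequential tests by Farrell (1964).

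Some notation is needed. The $2k$ numbers $p_1,q_1,\dots,p_k,q_k$ are written $a_1(p),\dots,a_{2k}(p)$, and $\lambda_r$ is the group size of the population to which $a_r$ belongs. With $g(a,b)=a\log(a/b)-a+b$,

$$
K(p,p')=\sum_r\lambda_r\,g(a_r(p),a_r(p')),\qquad
H(p,p')^2=\sum_r\lambda_r\Big(\sqrt{a_r(p)}-\sqrt{a_r(p')}\Big)^2 .
$$

The letter $C$ denotes a positive constant that may change between occurrences. For $a\ge0$ and $b>0$,

$$
\max\Big\{(\sqrt a-\sqrt b)^2,\ a\log\frac a{4b}\Big\}\le g(a,b)\le C(\sqrt a-\sqrt b)^2+a\log_+\frac a{8b}. \tag{3}
$$

For the upper bound, note that $g/(\sqrt a-\sqrt b)^2$ is bounded when $b\ge a/8$. Otherwise $g\le a\log(a/b)$ and $a\le3(\sqrt a-\sqrt b)^2$. In particular, $H^2\le K$.

Let $\hat p$ be the vector of sample frequencies in $n$ groups. By Chernoff's bound, the contribution of each population to $nK(\hat p,p)$ exceeds $y$ with probability at most $2e^{-y}$. Hence

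$$
\mathrm E_p\big[e^{unK(\hat p,p)}\big]\le\Big(\frac{1+u}{1-u}\Big)^k,\qquad 0<u<1. \tag{4}
$$

A polynomial $F$ of degree at most $d$ has an unbiased estimator $\hat F$ based on $N\ge d$ groups, namely its U-statistic (Hoeffding 1948). It estimates $p_i^a$ by the average of all products of $a$ distinct samples of population $i$. Expanding $F$ about $p$ gives uncorrelated terms, so the variance of $\hat F$ is

$$
v_N[F](p)=\sum_{\alpha\ne0}\Big(\frac{\partial^\alpha F(p)}{\alpha!}\Big)^2\prod_i (p_iq_i)^{\alpha_i}\binom{Nl_i}{\alpha_i}^{-1}. \tag{5}
$$

It follows that $Nv_N[F]$ is non-increasing in $N$.

Section 2 establishes the lower bound and the existence condition. Sections 3, 4 and 5 deal with polynomials, rational functions and the NNT, and Section 6 concludes.

## 2 Limits on estimation

### 2.1 Average sample size

**Theorem 1.** *For any function $f$, every valid estimator satisfies $\bar n(p)\ge\nu(p)/(3400k)$ on $\Omega$. If $f$ is differentiable at $p$, then also $\bar n(p)\ge\sigma^2(p)/V(p)$.*

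The second statement is the analogue, for several populations, of the bound of Wolfowitz (1947).

*Proof.* Assume $\bar n=\bar n(p)<\infty$. Take $p'$ with $\delta=|f(p)-f(p')|>0$, and write $V=V(p)$, $V'=V(p')$. Since $A\le1$,

$$
V\le2V'+2\delta^2 . \tag{6}
$$

Let $\mathsf P,\mathsf P'$ be the laws of the complete sampling record under $p,p'$. By Wald's identity, their divergence is at most $\bar nK(p,p')$. As in Nishiyama and Sason (2020), apply

$$
g(a,b)=\int_0^1\frac{(1-u)(a-b)^2}{ua+(1-u)b}\,\mathrm du
$$

to their densities. With $\mathsf P_u=u\mathsf P+(1-u)\mathsf P'$, the Cauchy–Schwarz inequality gives $\int(\mathrm d\mathsf P-\mathrm d\mathsf P')^2/\mathrm d\mathsf P_u\ge\delta^2/\mathrm{Var}_{\mathsf P_u}[T]$. Therefore

$$
\bar nK(p,p')\ge\int_0^1\frac{(1-u)\delta^2\,\mathrm du}{uV+(1-u)V'+u(1-u)\delta^2}. \tag{7}
$$

Letting $p'\to p$ in the direction $(p_iq_i\,\partial_if/l_i)_i$ proves the second statement.

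By (6), the integrand in (7) is at least $(1-u)\chi/(2+3u\chi)$. This is a product of two decreasing functions of $u$, so its integral is at least

$$
\frac12\int_0^1\frac{\chi\,\mathrm du}{2+3u\chi}\ge\frac16\log(1+\chi).
$$

This handles the second term in (2).

For the first term, average $R=\lceil80(1+1/\chi)\rceil$ independent runs. By (6), the average has variance at most $\delta^2/40$ under both parameters. Consider the event that it lies within $\delta/2$ of $f(p)$ and that at most $10kR\bar nl_i$ samples are used from each population $i$. By the Chebyshev and Markov inequalities, this event has probability at least $0.8$ under $p$ and at most $0.1$ under $p'$.

The event depends only on the auxiliary randomness and the stated numbers of initial samples. Total variation is bounded by Hellinger distance, whose square is subadditive over independent samples. Hence $0.7^2\le10kR\bar nH^2$. Since $R\le162/\min\{1,\chi\}$, the result follows. ∎

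### 2.2 Existence condition

Let $B=0$ and $f=P/Q$, where $P,Q$ are non-zero polynomials and $|Q|\le1$ on the cube. Let $\Omega=\{p\in(0,1)^k:Q(p)\ne0\}$. The relevant condition is

$$
\inf_{D\cap\Omega}|f|>0\quad\text{for every compact }D\subset(0,1)^k . \tag{8}
$$

This condition is necessary. A valid estimator is non-zero with positive probability. So there are $c>0$ and an integer $R$ such that, with positive probability, it stops with $|T|\ge c$ after at most $R$ samples of each population. Averaging over the auxiliary randomness expresses the probability of this event as a non-zero polynomial in the $a_r(p)$, with non-negative coefficients and degree at most $R$ in each. Thus

$$
(1+A)f(p)^2\ge\mathrm E_p[T^2]\ge C^{-1}\prod_ra_r(p)^R ,
$$

which implies (8). The same argument gives the polynomial bound in Keane and O'Brien (1994).

Define

$$
\Lambda_0(p)=\log\frac3{|Q(p)|\prod_ra_r(p)},\qquad \Lambda(p)=\Lambda_0(p)+\log\frac1A .
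$$

**Lemma 1.** *Assume (8). There are constants $C,\kappa$, depending only on $P$, $Q$ and the group sizes, such that every $I\subset\{1,\dots,2k\}$ has at least one of the following properties:*

(a) $|f(p')|\ge C^{-1}\prod_{r\notin I}a_r(p')^\kappa$ *for all $p'\in\Omega$;*

(b) $\nu(p)\sum_{r\in I}a_r(p)\ge C^{-1}$ *for all $p\in\Omega$ and all $A$.*

*The empty set has property (a). Moreover, $\nu(p)\le e^{C\Lambda(p)}$.*

*Proof.* A positive semialgebraic function of one variable is asymptotic to $cy^\omega$ as $y\downarrow0$, for some $c>0$ and rational $\omega$ (van den Dries and Miller 1996). By the Tarski–Seidenberg theorem,

$$
\phi(y)=\inf\{|f(p')|:p'\in\Omega,\ a_r(p')\ge y\text{ for }r\notin I\}
$$

is semialgebraic. If it is positive for all small $y$, then (a) follows. By (8), this is the case for $I=\emptyset$.

Otherwise, fix $y_0>0$ with $\phi(y_0)=0$, and add the constraint that all $a_r(p')\ge y$. The resulting infimum is semialgebraic, is positive by (8), and tends to $0$ with $y$. So for some $\omega>0$ and all small $y$, one of these points has $|f(p')|\le y^\omega$. At that point,

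$$
K(p,p')\le C+\log(1/y)\sum_{r\in I}\lambda_ra_r(p),\qquad \log(1+\chi)\ge2\omega\log(1/y)-O(1).
$$

Letting $y\to0$ gives (b).

Property (a) for $I=\emptyset$ implies that there is a ball $O_p$ about $p$, of radius $e^{-C\Lambda_0}$, with two properties. On it, $Q$, $f$ and all $a_r$ stay within a factor $2$ of their values at $p$. Also, $f$, $1/f$, $1/Q$ and $\sqrt{p_iq_i}$, with their derivatives up to order two, are bounded there by $e^{C\Lambda_0}$.

For $p'\in O_p$, this gives $\chi\le e^{C\Lambda}H^2$. For other $p'$, $K\ge H^2\ge e^{-C\Lambda}$, while (a) and (3) give $\log(1+\chi)\le C\Lambda+Ce^\Lambda K$. Hence $\nu\le e^{C\Lambda}$. ∎

## 3 Estimation of polynomials

### 3.1 Estimation procedure

All the estimators use the following *pilot stage*. Fix $\epsilon\in(0,1/4]$ and an upper bound $d\ge1$ on the degrees involved. The data are inspected after $n_1,n_2,\dots$ groups in total, where $n_1=d$ and $n_{m+1}=\lceil(1+\epsilon)n_m\rceil$. At inspection $m$, write

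$$
x(p')=n_mK(\hat p,p').
$$

Each candidate way of continuing has an *error function* $e(p')\ge0$, which may depend on the pilot data. It measures the error, relative to the target, that would result if the parameter were $p'$. The candidate *passes* if

$$
e(p')\le1-\theta+\theta\gamma\,w_m(p')\,e^{(1-\epsilon)x(p')}\qquad\text{for all }p'\in\Omega. \tag{9}
$$

Here $\theta\in(0,\epsilon]$ and $\gamma=(\epsilon/4)(\epsilon/2)^k$. The weights $w_m(p')\ge0$ are non-random and satisfy $\sum_mw_m(p')\le4/\epsilon$. The pilot stage ends when a candidate passes.

Suppose it ends almost surely. Put $p'=p$ in (9), bound the last term by its sum over $m$, and use (4). This shows that the selected candidate satisfies

$$
\mathrm E_p[e(p)]\le1 . \tag{10}
$$

Also, suppose that for every $n_m\ge n^*$ some candidate passes on an event $G_m$. Since $n_{m+1}-n_m\le n_m$, the number $n$ of pilot groups satisfies

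$$
\mathrm E_p[n]\le(1+\epsilon)n^*+d+1+\sum_{n_m\ge n^*}n_m\Pr[G_m^{\mathrm c}]. \tag{11}
$$

Now let $f$ be a polynomial, $\Omega=(0,1)^k$ and $M=\lceil1/\epsilon\rceil$. The candidate at inspection $m$ is to take $N=Mn_m$ fresh groups and output $\hat f$. Its error function is

$$
e_m(p')=v_{Mn_m}[f](p')/V(p').
$$

Take $\theta=\epsilon$. Set $w_m=1/e_m$ where $e_m>1-\epsilon$, and $w_m=0$ elsewhere. By (5), $e_{m+1}\le e_m/(1+\epsilon)$, so the weights sum to at most $2/\epsilon$.

**Theorem 2.** *Let $f$ be a polynomial of degree at most $d$, with $V>0$ on $(0,1)^k$. The above estimator is valid, and*

$$
\bar n(p)\le C\,(1+\nu(p))<\infty\qquad\text{for all }p, \tag{12}
$$

*where $C$ depends only on $d$, $\epsilon$ and $l_1,\dots,l_k$. For $B=0$ it also satisfies*

$$
\limsup_{A\to0}A\,\bar n(p)\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\frac{\sigma^2(p)}{f(p)^2}. \tag{13}
$$

Finiteness of $\nu$ follows from Lemma 1 when $B=0$, and from $\chi=O(H^2)$ when $B>0$. Once (12) is proved, the pilot stage ends almost surely. The output is conditionally unbiased given the pilot data, so (10) proves validity. The next two subsections prove (12) and (13).

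### 3.2 Average number of groups

Fix $p$, and write $\mu=1+\nu(p)$, $V=V(p)$ and $h_i=\sqrt{p_iq_i/\mu}+1/\mu$. Exchanging successes and failures where necessary, assume that all $p_i\le1/2$.

*Derivatives at $p$.* Let $c_0=1/(24\sum_il_i)$, and consider $p_i'=p_i+y_i$ with $0\le y_i\le c_0h_i$. Population $i$ contributes to $H(p,p')^2$ at most

$$
\frac{3l_iy_i^2}{p_i+y_i}\le\frac{3l_ic_0h_i^2}{p_i+h_i}\le\frac{6l_ic_0}\mu .
$$

Thus $H^2\le1/(4\mu)$, and (2) gives $\chi\le1/4$. By (6), with $p$ and $p'$ exchanged, $|f(p')-f(p)|\le\sqrt V$ on this box. All norms on polynomials of degree at most $d$ are equivalent, so

$$
|\partial^\alpha f(p)|\,h^\alpha\le C\sqrt V,\qquad\alpha\ne0. \tag{14}
$$

*Variance at other points.* Consider an inspection with $n_m=\tau\mu$, $\tau\ge1$, and let $G_m=\{\mu K(\hat p,p)\le1/12\}$. By (4) with $u=1/2$, $\Pr[G_m^{\mathrm c}]\le3^ke^{-\tau/24}$. Assume that $G_m$ occurs.

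For an arbitrary $p'$, put $z=1+\mu K(\hat p,p')=1+x(p')/\tau$. The triangle inequality gives $H(p,p')^2\le2z/\mu$, and hence

$$
|p_i'-p_i|\le4zh_i,\qquad p_i'q_i'/\mu\le4zh_i^2 .
$$

By Taylor's formula and (14), $|\partial^\alpha f|\,h^\alpha\le Cz^{d-|\alpha|}\sqrt V$ on the segment from $p$ to $p'$, for $\alpha\neq0$. Then (5) gives

$$
v_N[f](p')\le Cz^{3d}\,V/\tau . \tag{15}
$$

*Target at other points.* It is claimed that, on $G_m$,

$$
\log\big(V/V(p')\big)\le Cz . \tag{16}
$$

Definition (2) cannot be applied directly. If an outcome has not yet been observed, $K(p,p')$ can be arbitrarily large while $K(\hat p,p')$ stays bounded. The remedy is to move $p'$ slightly towards $p$.

Let $S$ be the left-hand side of (16), and assume $S>0$. Set

$$
\zeta=e^{-S/2}z^{-d},\qquad p''=(1-\zeta)p'+\zeta p .
$$

The derivative bounds give $|f(p'')-f(p')|\le C\zeta z^d\sqrt V=C\sqrt{V(p')}$, so $V(p'')\le CV(p')$. By (6) and (2), $V/V(p'')\le2e^{\nu K(p,p'')}$. Therefore

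$$
S\le C+\mu K(p,p''). \tag{17}
$$

Fix $r$, and let $a,\hat a,b,b''$ be the values of $a_r$ at $p,\hat p,p',p''$. Since $b''$ lies between $a$ and $b$, (3) gives

$$
g(a,b'')\le C(\sqrt a-\sqrt b)^2+a\log_+\frac a{8b''}.
$$

If $\hat a\ge a/2$, the last term is at most $2\hat a\log_+(\hat a/(4b))\le2g(\hat a,b)$. If $\hat a<a/2$, then $a\le12g(\hat a,a)$. Since $b''\ge\zeta a$, the last term is then at most $12g(\hat a,a)\log(1/\zeta)$. Summing over $r$ and using the definition of $G_m$,

$$
\mu K(p,p'')\le Cz+\log(1/\zeta)=Cz+S/2+d\log z .
$$

Together with (17), this proves (16).

*End of the pilot stage.* From (15) and (16), on $G_m$,

$$
e_m(p')\le\tau^{-1}e^{C+Cx(p')/\tau}\qquad\text{for all }p'.
$$

Thus $e_m(p')^2\le\epsilon\gamma e^{(1-\epsilon)x(p')}$ whenever $\tau$ exceeds a constant. With the chosen weights, this implies (9). Now (11) bounds the average pilot length by $C\mu$. The total number of groups is $M+1$ times the pilot length, which proves (12).

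### 3.3 Estimation efficiency

Let $B=0$, fix $s'>\sigma(p)/|f(p)|$, and put $n^*=s'^2/((1-\epsilon)AM)$. Constants in this subsection may depend on $f$, $p$ and $s'$.

By (5), there is a small ball about $p$ on which $Nv_N[f]\le s'^2f^2$ for all large $N$. For small $A$ and $n_m\ge n^*$, it follows that $e_m\le1-\epsilon$ on this ball.

Let $G_m$ be the event that $\hat p$ lies in the concentric ball of half the radius. For $p'$ outside the larger ball, $K(\hat p,p')$ is then bounded below. Lemma 1(a) and (3) give $\log(1/|f(p')|)\le CK(\hat p,p')$. Since $e_m(p')\le C/f(p')^2$, condition (9) holds there too when $A$ is small.

The probability of $G_m^{\mathrm c}$ is exponentially small in $n_m$. Applying (11), multiplying by $M+1$ and letting $s'\downarrow\sigma/|f|$ proves (13). This completes the proof of Theorem 2. ∎

For fixed $A$, the Cramér–Rao value can be far from attainable. Consider a system that fails when components 1 and 2 both fail, or when components 3, 4 and 5 all fail:

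$$
f=p_1p_2+p_3p_4p_5-p_1p_2p_3p_4p_5 .
$$

Take all $l_i=1$ and $p=(u^2,u^2,u,u,u)$, with $u\to0$. The Cramér–Rao value is asymptotic to $3/(Au)$. Raising $p_1$ and $p_2$ to $u^{3/2}$ roughly doubles $f$, at a squared Hellinger distance of order $u^{3/2}$. Hence $\nu(p)\ge C^{-1}u^{-3/2}$. The cost is driven by the need to rule out a failure mode that contributes almost nothing to $f(p)$.

## 4 Estimation of rational functions

### 4.1 Estimation procedure

Let $f=P/Q$ and $B=0$ as in Section 2.2, and assume (8). A pilot estimate of $Q$ may be badly wrong, even in sign, so a series expansion about it need not converge. The estimator therefore works in *rounds*, each with its own pilot stage.

Every round has a *level* $j\ge0$ and a target $A_j$, where

$$
\theta_j=\frac{\epsilon}{(j+1)^2},\qquad A_0=A,\qquad A_{j+1}=\frac{1-2\theta_j}2A_j .
$$

Thus $A_j$ is of order $2^{-j}A$. The first round has level $0$. A round at level $j$ uses (9) with $\theta=\theta_j$ and $w_m=m^{-1-\epsilon}$. Larger weights may also be used, provided they sum to at most $4/\epsilon$.

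At each inspection, choose $\tilde p\in\Omega$ with $H(\hat p,\tilde p)^2\le1/n_m$, taking $\tilde p=\hat p$ when possible. Put

$$
t=f(\tilde p),\qquad b=1/Q(\tilde p),\qquad\beta(p')=(t/f(p')-1)^2 .
$$

There are two candidates. In both, $T'$ denotes the output of a new, independent round, which is run only if $Z=1$.

*Correction.* Fix $M>0$. Take $N=\lceil Mn_m\rceil+d$ fresh groups, and compute $\hat P$ and $\hat Q$. Draw $Z\sim\mathrm{Bernoulli}(\epsilon)$, and output

$$
t+b(\hat P-t\hat Q)+\frac Z\epsilon(1-b\hat Q)(T'-t),
$$

where $T'$ is obtained at the same level. With $\rho=(1-bQ)^2+b^2v_N[Q]$, the error function is

$$
e^{\rm cor}(p')=\frac{b^2\,v_N[P-f(p')Q](p')}{A_jf(p')^2}+\frac{\rho(p')}\epsilon\Big(1+\frac{\beta(p')}{A_j}\Big). \tag{18}
$$

*Deferral.* This candidate is available only when $n_m\ge2^j$. Draw $Z\sim\mathrm{Bernoulli}(1/2)$ and output $t+2Z(T'-t)$, where $T'$ is obtained at level $j+1$. The error function is

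$$
e^{\rm def}(p')=1-2\theta_j+\beta(p')/A_j . \tag{19}
$$

The *basic estimator* uses correction only. The *full estimator* uses both candidates and prefers correction when both pass. Deferral saves samples where $Q$ is hard to determine but $f$ varies little.

**Theorem 3.** *Let $f=P/Q$, $B=0$ and $0<A\le1$. A valid estimator exists if and only if (8) holds. In that case the basic and full estimators are valid and have finite cost at every $p\in\Omega$. The basic estimator with $M=1/\epsilon$ satisfies*

$$
\limsup_{A\to0}A\,\bar n(p)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\frac{\sigma^2(p)}{f(p)^2}. \tag{20}
$$

*The full estimator satisfies*

$$
\bar n(p)\le C\,(1+\nu(p))\,\Lambda(p)^4 , \tag{21}
$$

*where $C$ does not depend on $p$ or $A$.*

Necessity was shown in Section 2.2. The rest is proved below, with constants that may depend on $P,Q,d,\epsilon,M$ and the group sizes.

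### 4.2 Bias and mean-square error

Every pilot stage ends almost surely, as Section 4.3 shows. Each round calls another with probability at most $1/2$, so the number of rounds is finite.

Write the output of a round as $U+WT'$, and put $D=U+Wf-f$, where $f=f(p)$. For correction,

$$
D=b(\hat P-f\hat Q)+(Z/\epsilon-1)(1-b\hat Q)(f-t),\qquad W=Z(1-b\hat Q)/\epsilon .
$$

For deferral, $D=(2Z-1)(f-t)$ and $W=2Z$.

In both cases $D$ has mean zero given the pilot data. Let $j'$ be the level of the next round. Direct calculation bounds the conditional mean of $D^2+W^2A_{j'}f^2$ by $A_jf^2e(p)$, with $e$ given by (18) or (19). By (10),

$$
\mathrm E[D]=0,\qquad\mathrm E[D^2+W^2A_{j'}f^2]\le A_jf^2 . \tag{22}
$$

Number the rounds by $v=1,2,\dots$, let $j_v$ be their levels, and put $\Pi_v=W_1\cdots W_v$ and $\Pi_0=1$. Since $\Pi_v$ is eventually zero, telescoping gives

$$
T-f=\sum_v\Pi_{v-1}D_v .
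$$

The partial sums form a martingale. Induction using (22) gives

$$
\mathrm E\Big[\Big(\sum_{v\le R}\Pi_{v-1}D_v\Big)^2\Big]+f^2\,\mathrm E\big[\Pi_R^2A_{j_{R+1}}\big]\le Af^2
$$

for every $R$. The martingale therefore converges in $L^2$, which proves (1).

### 4.3 Average number of groups and efficiency

Fix $p$, a level $j$ and an inspection size $n=n_m$. Put

$$
\mu=1+\nu(p),\qquad s=\sigma(p)/|f(p)|,\qquad L=\Lambda+j+\log n,
$$

and let $G_m=\{nK(\hat p,p)\le6L\}$. By (4), $\Pr[G_m^{\mathrm c}]\le3^kn^{-3}$. The sum in (11) is therefore bounded by a constant.

The following lemma is proved in Appendix B.

**Lemma 2.** *There are constants $C_1,C_2$ such that, with $\eta=e^{C_2\Lambda_0}L/n$, the following statements hold on $G_m$.*

(i) *If $n\ge C_1\mu\,2^j(j+1)^2L$, deferral passes.*

(ii) *If $\eta\le1$ and*

$$
\frac{(s+\sqrt\eta)^2}{A_jN}+\frac\eta\epsilon\Big(1+\frac\eta{A_j}\Big)\le1-\epsilon, \tag{23}
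$$

*correction passes.*

(iii) *If $\eta\le1$ and deferral passes, then $s\le\sqrt\eta+C_1\sqrt{nA_j\theta_j}$.*

*Basic estimator.* Inequality (23) holds for all large $n$, so the average pilot length is finite.

Now let $M=1/\epsilon$, fix $s'>s$, and let $A\to0$. Uniformly for $n\ge n^*=\epsilon s'^2/((1-\epsilon)A)$, one has $\eta=O(A\log(1/A))$, so (23) holds for small $A$. The average pilot length is thus at most $(1+\epsilon)n^*+O(1)$. A round uses $1+1/\epsilon$ times the pilot length, plus a bounded number of groups. There are on average $1/(1-\epsilon)$ rounds. Letting $s'\downarrow s$ proves (20).

*Full estimator.* Lemma 1 gives $\log\mu\le C\Lambda$. By Lemma 2(i) and (11), a round at level $j$ therefore uses on average at most

$$
C\mu\,2^j(j+1)^2(\Lambda+j) \tag{24}
$$

groups.

Deferral becomes unlikely at levels $j\ge j_0=\lceil C_3\Lambda\rceil$, where $C_3$ is a large constant. Indeed, it requires $n\ge2^j$, which implies $\eta\le n^{-3/4}$ and $A_j\ge C^{-1}n^{-9/8}$. If it passes on $G_m$, Lemma 2(iii) gives

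$$
s^2/(nA_j)\le C\big(\theta_j+n^{-5/8}\big).
$$

The left-hand side of (23) is then at most $C(\theta_j+n^{-3/8})\le1/2$, so correction also passes and is preferred. Consequently, a round at such a level chooses deferral with probability

$$
\pi_j\le\sum_{n_m\ge2^j}3^kn_m^{-3}\le1/4 .
$$

At any level, the probability of going on to the next one is

$$
\frac{\pi_j/2}{1-\epsilon(1-\pi_j)} .
$$

This is always at most $1/2$, and it is at most $1/6$ for $j\ge j_0$. Hence level $j$ is reached with probability at most $2^{-j}3^{-(j-j_0)_+}$. Once reached, it contains on average at most $1/(1-\epsilon)$ rounds. Using (24),

$$
\bar n(p)\le C\mu\sum_{j\ge0}3^{-(j-j_0)_+}(j+1)^2(\Lambda+j)\le C\mu\Lambda^4 .
$$

This proves (21) and completes the proof of Theorem 3. ∎

## 5 Estimation of the number needed to treat

Let $\Delta=p_1-p_2$ and $f=1/\Delta$. The pole makes inference on $f$ awkward when the sign of $\Delta$ is in doubt (Altman 1998). Nevertheless, (8) holds, so valid estimators exist on the whole set $\Delta\ne0$. In contrast, $\Delta$ itself violates (8) and can only be estimated with $B>0$.

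Here $\chi=(\Delta'/\Delta-1)^2/A$, where $\Delta'=p_1'-p_2'$, so $\nu(p)\le C/(A\Delta^2)$. The next result shows that the logarithmic factor in (21) cannot be replaced by a constant.

For $p^0=(a,a)$, let $\sigma_0^2=a(1-a)(1/l_1+1/l_2)$ and

$$
J(a)=\limsup_{p\to p^0,\ \Delta\ne0}\frac{\Delta^2\,\bar n(p)}{\sigma_0^2\log\log(1/|\Delta|)} .
$$

**Theorem 4.** *Let $B=0$ and $0<A\le1$. Every valid estimator of $1/\Delta$ has $J(a)\ge2/(1+A)$ for all $a\in(0,1)$. For every $\epsilon'>0$, there is a valid group-sampling estimator with finite cost and $J(a)\le2/(1+A)+\epsilon'$ for all $a$.*

### 5.1 Lower bound

The argument adapts that of Farrell (1964). Fix a small $u>0$. For large $v$, let $p^{(v)}$ be the point on the line through $p^0$ with direction $(1/l_1,-1/l_2)$ at which $\Delta=\Delta_v=u^{3v}$. Then $K(p^{(v)},p^0)\sim\Delta_v^2/(2\sigma_0^2)$.

Let $F_v$ be the event that the estimator stops with $u\le\Delta_vT\le1/u$. These events are disjoint. Hence $\Pr_{p^0}[F_v]\le1/v$ for infinitely many $v$, whether or not the estimator always stops under $p^0$.

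Under $p^{(v)}$, the variable $\Delta_vT$ has mean $1$ and second moment at most $1+A$. The Paley–Zygmund and Markov inequalities give

$$
\Pr\nolimits_{p^{(v)}}[F_v]\ge\frac{(1-u)^2}{1+A}-2u^2 .
$$

By Wald's identity and the log-sum inequality,

$$
\bar n(p^{(v)})\,K(p^{(v)},p^0)\ge\Pr\nolimits_{p^{(v)}}[F_v]\,\log\frac1{\Pr_{p^0}[F_v]}-\log2 .
$$

Since $\log v\sim\log\log(1/\Delta_v)$, letting $v\to\infty$ along the selected values and then $u\to0$ proves the lower bound.

### 5.2 Estimation procedure and average number of groups

Take $\epsilon\le\min\{A,1/4\}$. Use the basic estimator with $P=1$, $Q=\Delta$, target $\epsilon$ in place of $A$, $M=\epsilon$, and weights

$$
w_m(p')=m^{-1-\epsilon}+\frac{n_m\Delta'^2}{(1+n_m\Delta'^2)^2}.
$$

Because the $n_m$ grow geometrically, these weights sum to at most $3(1+\epsilon)/\epsilon\le4/\epsilon$.

With probability $\pi=(1+\epsilon)/(1+A)$, run this estimator and divide its output by $\pi$. Otherwise output $0$. The result is unbiased and has second moment at most $(1+A)f^2$, so it is valid.

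Let $p$ be close to $p^0$, $n=n_m$, and $G_m=\{K(\hat p,p)\le\epsilon^2\Delta^2\}$. Pinsker's inequality gives $K(\hat p,p')\ge(\hat\Delta-\Delta')^2$ for every $p'$, where $\hat\Delta=\hat p_1-\hat p_2$. On $G_m$ it follows that $|\hat\Delta-\Delta|\le\epsilon|\Delta|$ and $\tilde p=\hat p$.

Put $y=\Delta'/\hat\Delta-1$ and $z=n\hat\Delta^2$. Then

$$
e^{\rm cor}(p')\le C(1+y^2)(y^2+1/z),\qquad x(p')\ge y^2z .
$$

For $z$ above a sufficiently large constant, (9) is checked in three cases.

1. If $|y|$ is below a sufficiently small constant $y_0$, then $e^{\rm cor}\le1/2$.

2. If $|y|\ge y_0$ and $|\Delta'|\ge\epsilon|\hat\Delta|$, then $w_m\ge1/(4(1+|y|)^2z)$. The factor $e^{(1-\epsilon)y^2z}$ makes (9) hold.

3. If $|\Delta'|<\epsilon|\hat\Delta|$, then $e^{\rm cor}\le C$. For $p$ sufficiently close to $p^0$,
$$
K(\hat p,p')\ge(1-\epsilon)\frac{(\hat\Delta-\Delta')^2}{2\sigma_0^2}.
$$
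For $p'$ near $p^0$, this follows from the quadratic expansion of $K$ and the Cauchy–Schwarz inequality. Elsewhere $K$ is bounded below, while the right-hand side tends to $0$. Thus (9) holds if
$$
(1-\epsilon)^6\frac{n\Delta^2}{2\sigma_0^2}\ge(1+\epsilon)\log m+C .
$$

Since $m\le C(1+\log n)$, for small $|\Delta|$ correction passes on $G_m$ whenever

$$
n\ge n^*=\frac{1+2\epsilon}{(1-\epsilon)^6}\,\frac{2\sigma_0^2}{\Delta^2}\log\log\frac1{|\Delta|}.
$$

By (4), $\Pr[G_m^{\mathrm c}]\le9e^{-\epsilon^2\Delta^2n/2}$, so the sum in (11) is $O(\Delta^{-2})$. Accounting for the fresh groups, the repeated rounds and the factor $\pi$ gives $J(a)\le(2+O(\epsilon))/(1+A)$, uniformly in $a$. This completes the proof of Theorem 4. ∎

## 6 Conclusions

Unbiased estimation with guaranteed relative accuracy and exact sample proportions is possible for precisely those rational functions that satisfy (8). Its cost is governed by the quantity $\nu$ in (2), which compares the true parameter with one alternative at a time. For polynomials this describes the optimal cost up to a constant factor, at every parameter and every target. For rational functions it does so up to a logarithmic factor, and the NNT shows that some unbounded factor is unavoidable. Within these factors, adaptive element sampling has no advantage over group sampling.

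The results concern the number of samples. Checking (9) requires a global optimization, whose computing time has not been studied, and the constants have not been optimized. The exponent $4$ in (21) is not claimed to be sharp. Determining the exact factor for each rational function, and treating logarithms of rational functions, remain open.

## Appendix A Estimation procedures and their properties

**Algorithm 1 (polynomial).**

1. Take groups until the error function $v_{Mn_m}[f]/V$ passes (9).
2. Take $Mn_m$ fresh groups and output the U-statistic $\hat f$.

*Properties:* unbiased; variance at most $Af^2+B$; exact proportions; cost (12); efficiency (13).

**Algorithm 2 (rational function, starting at level $0$).**

1. Take groups until (18) passes (9). For the full estimator, also stop if $n_m\ge2^j$ and (19) passes.
2. Apply correction if it passed, and deferral otherwise.
3. If $Z=1$, obtain $T'$ from a new round, at the same level after correction and at the next level after deferral.

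*Properties:* unbiased; relative variance at most $A$; exact proportions; efficiency (20) for the basic estimator; cost (21) for the full estimator.

## Appendix B Proof of Lemma 2

Assume that $G_m$ occurs. Call $p'\in\Omega$ *far* if $x(p')>C_4L$, and *near* otherwise. The constant $C_4$ is chosen first, and $C_1,C_2$ are then taken sufficiently large. By the triangle inequality,

$$
H(p,\tilde p)^2\le14L/n,\qquad H(p,p')^2\le2(C_4+6)L/n\quad\text{for near }p'. \tag{25}
$$

Under the hypothesis of (i), both bounds are at most $1/(4\mu)$. By (2), each of these points $p^*$ satisfies

$$
|f(p)/f(p^*)-1|\le\sqrt{A\nu}\,H(p,p^*)\le1/2 . \tag{26}
$$

If instead $\eta\le1$, then $\hat p$ and all near points lie in the ball $O_p$ from the proof of Lemma 1, and $\tilde p=\hat p$. In both cases $|t|\le2|f(p)|\le e^{CL}$. In the second case also $|b|\le e^{CL}$.

*Far points.* Let $C_5=\max\{24,128k\kappa\}$ and $I=\{r:na_r(p)<C_5L\}$. Under the hypothesis of (i), $\nu\sum_{r\in I}a_r(p)\le2kC_5/C_1$, so $I$ cannot have property (b) of Lemma 1. If $\eta\le1$, then $I$ is empty. In either case, $I$ has property (a).

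For $r\notin I$, the definition of $G_m$ and (3) give $a_r(\hat p)\ge a_r(p)/4\ge C_5/(4n)$. Using (3) again, with $x=x(p')$,

$$
\log(1/a_r(p'))\le\log(4n)+4x/C_5 .
$$

Property (a) then yields $\log(1/|f(p')|)\le CL+x/16$.

Since $A_j^{-1}\le e^{CL}$, it follows that $e^{\rm def}(p')\le e^{CL+x/8}$. When $\eta\le1$, the same bound holds for $e^{\rm cor}(p')$, because $v_N[P-f(p')Q]\le C(1+f(p')^2)$ and $\rho\le C(1+b^2)$.

On the other hand, $w_m\ge n^{-2}$, so the last term of (9) is at least $e^{3x/4-CL}$. None of these constants $C$ depends on $C_1$, $C_2$ or $C_4$. Hence $C_4$ can be chosen so that (9) holds at every far point, for deferral under the hypothesis of (i) and for correction when $\eta\le1$.

*Statement (i).* At near points, (25) and (26) give $\beta(p')\le CA\nu L/n$. This is at most $A_j\theta_j$ for large $C_1$, so $e^{\rm def}(p')\le1-\theta_j$. Also $n\ge2^j$. Thus deferral passes.

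*Statement (ii).* Near points and $\hat p$ are within distance $C\sqrt{L/n}$ of $p$. The derivative bounds on $O_p$ give $\beta(p')\le\eta$ and $\rho(p')\le\eta$.

The gradient of the polynomial $P-f(p')Q$ at $p'$ is $Q(p')\nabla f(p')$. Separating the first-order terms in (5), and using the mean value theorem,

$$
\frac{|b|\sqrt{Nv_N[P-f(p')Q](p')}}{|f(p')|}\le|bQ(p')|\frac{\sigma(p')}{|f(p')|}+\frac{e^{C\Lambda_0}}{\sqrt N}\le s+\sqrt\eta .
$$

So the left-hand side of (23) bounds $e^{\rm cor}$ at all near points, and correction passes.

*Statement (iii).* Assume $\sigma(p)>0$, as otherwise there is nothing to prove. Define

$$
p_i'=\hat p_i+\frac{p_iq_i\,\partial_if(p)}{l_i\,\sigma(p)\sqrt n}.
$$

Then $p'\in O_p$, and

$$
x(p')\le n\sum_i\frac{l_i(p_i'-\hat p_i)^2}{p_i'q_i'}\le4 .
$$

Since $\nabla f(p)\cdot(p'-\hat p)=\sigma(p)/\sqrt n$, the derivative bounds give

$$
\sqrt{\beta(p')}\ge\frac{s-\sqrt\eta}{2\sqrt n}.
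$$

If deferral passes, then (9) and $\gamma w_m\le1$ give $\beta(p')\le(1+e^4)A_j\theta_j$. Comparing the two bounds proves (iii). ∎
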